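# THE PRICE OF CONDITIONAL VALIDITY UNDER NEAR-INTEGRATED GARCH VOLATILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boswijk, Cavaliere, Georgiev and Rahbek (2021) prove that wild bootstrap tests on the mean are valid conditionally on a non-stationary volatility path. For near-integrated GARCH errors, their conditions amount to symmetry of the innovations. We ask what any test, bootstrap or not, can achieve without symmetry. The model is a near-integrated GARCH(1,1) with unknown coefficients, a continuously varying intercept, and i.i.d. innovations with eight moments and finite Fisher information. For tests on the location and on its constancy, we derive the local power envelope under locally uniform conditional size control, at every positive asymmetric innovation density. A feasible test, conditionally valid even under skewness, comes arbitrarily close to it. However slight the asymmetry, all local power against a constant shift in the mean must come from variation in the volatility. We also construct nearly Gaussian densities with zero skewness, and hence no leverage, at which conditionally valid tests of these hypotheses have no local power, even if the density is known. Along the same densities, the local power of conditionally valid unit root tests falls to their level.

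**Keywords:** Bootstrap; Conditional validity; Near-integrated GARCH; Power envelope.

**JEL Classification:** C12, C22.

## 1. Introduction

This paper concerns the cost of controlling the size of a test conditionally on the volatility path. Building on Cavaliere and Georgiev (2020), Boswijk, Cavaliere, Georgiev and Rahbek (2021) [BCGR] show that the wild bootstrap has this property for location, CUSUM and unit root tests. One of their two leading models is the near-integrated GARCH process of Nelson (1990). There the volatility path reveals the absolute values of the innovations, and their Assumption 3 requires the innovations to be symmetric.

BCGR also simulate two asymmetric designs. In DGP 2 the skewness is zero, so there is no leverage. The wild bootstrap location test then has the right size on average, but its conditional size varies across volatility paths. In DGP 3 the innovations are skewed, and both properties fail. It is natural to hope that a better resampling scheme would restore conditional validity at little cost.

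We determine the cost, for all tests at once, and show that it can be the whole of local power. There are four results.

1. In the location and constancy problems, conditional size control causes two losses of information (Theorem 1). If the density is unknown and asymmetric, the volatility acts as an additional nuisance regressor. If the drift of the volatility is unknown, the remaining information is reduced by an explicit factor.
2. This factor is zero for some smooth, nearly Gaussian densities with zero skewness (Theorem 2). The result needs only the pointwise notion of validity used by BCGR.
3. Under asymmetry, a test with correct unconditional size and a non-zero power slope against a risk premium must have a random conditional size. We bound its variance from below (Theorem 3).
4. The bound that combines the two losses is sharp at every positive asymmetric density (Theorem 4). The test showing this needs neither the density nor the GARCH coefficients, and it is conditionally valid in DGP 2 and DGP 3.

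The closest earlier result we know is due to Chen and Andrews (2023). They show that validity conditional on the design of an adaptive experiment can force one to discard all batches but the last. Their design may depend directly on earlier sample means, whereas our losses occur even when the limit volatility is independent of the partial sums of the errors. The volatility also appears as an extra regressor in Newey and Steigerwald (1997), where it restores consistency of non-Gaussian quasi-likelihood estimators under asymmetry. Here it is imposed on every test, although the errors are known to have mean zero. Unconditional efficiency bounds for stationary GARCH models are given by Drost and Klaassen (1997).

Several of our tools are borrowed. Conditional Neyman–Pearson arguments in limit experiments are used by Jansson and Moreira (2006). Related likelihood expansions appear in Jeganathan (1995) and, for near-integrated GARCH, in Wang (2002). Our test uses sample splitting as in Bickel (1982), the score estimation criterion of Cox (1985), and a misspecified volatility filter as in Nelson (1992).

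### Structure of the paper

Section 2 sets out the model. Section 3 gives the bounds and the counterexample, and Section 4 the test. Section 5 concludes. Proofs are in the Appendix.

### Notation

The norm and inner product of $L^2(f)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and the norm of $L^2[0,1]$ is $|\cdot|_2$. The smooth compactly supported functions on $\mathbb R$ form $C_c^\infty$. We fix a level $\alpha\in(0,1)$. With $\Phi$ the standard normal cdf and $X$ a random variable, we write
$$\Pi(X):=E\,\Phi\big(\Phi^{-1}(\alpha)+X\big).$$

## 2. Set-up and preliminaries

### 2.1 Model and hypotheses

For $t=1,\dots,n$ we observe
$$y_t=\theta+n^{-1/2}\mu_t+\varepsilon_t,\qquad \varepsilon_t=\sigma_tz_t,$$
where, with $a_n:=an^{-1/2}$,
$$\sigma_{t+1}^2=n^{-1}\omega(t/n)+a_n\varepsilon_t^2+(1-a_n-\kappa/n)\sigma_t^2. \tag{1}$$
The null hypothesis is $\mu_t\equiv0$. Two assumptions are maintained throughout.

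**Assumption 1.** *The constants satisfy $a>0$, $\sigma_1>0$ and $\kappa\ge0$. The function $\omega:[0,1]\to[0,\infty)$ is continuous.*

**Assumption 2.** *The $z_t$ are i.i.d. with mean zero, unit variance and finite eighth moment. Their density $f$ is absolutely continuous with $f(0)>0$. The location score $\ell:=-f'/f$ and the scale score $s(z):=z\ell(z)-1$ belong to $L^2(f)$.*

Example V.2 of BCGR has a constant $\omega$ and Gaussian $f$. As there, the volatility path converges weakly to a positive continuous process $\sigma$. It solves
$$d\sigma^2(u)=\big(\omega(u)-\kappa\sigma^2(u)\big)du+a\nu^{1/2}\sigma^2(u)\,dB(u),\qquad \nu:=Ez_t^4-1, \tag{2}$$
for a standard Brownian motion $B$. If $Ez_t^3=0$, then $\varepsilon_t$ is uncorrelated with all future conditional variances, and $\sigma$ is independent of the limit of the partial sums of $z_t$.

We consider the three testing problems of BCGR.

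**Example 1 (location).** Here $\theta=0$ is known. The alternatives are
$$\mu_t=g(t/n)+\lambda\sigma_t, \tag{3}$$
with $g$ càdlàg and of bounded variation. A constant $g$ is a shift in the mean, and $\lambda$ is a risk premium.

**Example 2 (constancy of the location).** Here $\theta$ is unknown, and the alternatives are again (3).

**Example 3 (unit root).** Here $\theta=0$ and $y_t=x_t-x_{t-1}$ with $x_0=0$. The alternative $\mu_t=-cn^{-1/2}x_{t-1}$ gives the autoregressive root $1-c/n$. □

The wild bootstrap provides a benchmark in Example 1. With Gaussian multipliers, its right-sided test rejects when $\sum y_t/(\sum y_t^2)^{1/2}>\Phi^{-1}(1-\alpha)$. If $Ez_t^3=0$, the limit of this ratio is conditionally normal given $\sigma$, so the rejection probability tends to
$$\Pi\Big(\textstyle\int_0^1(g+\lambda\sigma)\,du\,\big/\,|\sigma|_2\Big). \tag{4}$$

### 2.2 Conditional size control

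A test is a sequence of measurable functions $\varphi_n$ of the data with values in $[0,1]$. Let $\mathcal G_n$ be generated by $\{\sigma_t\}_{t=1}^n$. By (1), it is also generated by $\{|z_t|\}_{t<n}$.

Under a given null sequence, the test is *conditionally valid* if $E(\varphi_n|\mathcal G_n)\to_p\alpha$, which is the notion of BCGR. It has *conditional level* $\alpha$ if only $(E(\varphi_n|\mathcal G_n)-\alpha)^+\to_p0$, which admits conservative tests.

Some statements require size control along *local null sequences*, the usual device for excluding superefficiency. In such a sequence $f$ is replaced by
$$f(1+n^{-1/2}\chi),\qquad \chi\in C_c^\infty,\quad \chi\perp 1,z,z^2\text{ in }L^2(f). \tag{5}$$
In Example 2, $\theta$ is also replaced by $\theta+n^{-1/2}\tau$ with $\tau\in\mathbb R$. The densities (5) satisfy Assumption 2 for large $n$.

### 2.3 The information in the signs

Given the absolute innovations, only their signs are random. Accordingly, we split $\psi\in L^2(f)$ into the orthogonal parts
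$$\psi^e:=E\big(\psi(z)\,\big|\,|z|\big),\qquad \psi^o:=\psi-\psi^e,$$
and define
$$J(f):=\min_{b\in\mathbb R}\|\ell^o-bs^o\|^2 .$$
This is the information on location carried by a sign when the scale is unknown. For symmetric $f$ it equals the Fisher information $\|\ell\|^2$.

Let $\varrho$ be the residual from projecting $z^e=E(z\,|\,|z|)$ on $1$ and $z^2$. Then $\varrho\ne0$ whenever $f$ is asymmetric. Indeed, $\varrho=0$ gives $z^e=c(z^2-1)$ for some $c$. As $|z^e|\le|z|$ and $f(0)>0$, we get $c=0$, and $z^e=0$ is symmetry.

We have $\langle\varrho,z\rangle=\|\varrho\|^2$, $\langle\ell,z\rangle=1$ and $\ell\perp1,z^2$. For asymmetric $f$, therefore,
$$\chi_0:=\ell-\varrho/\|\varrho\|^2\quad\text{satisfies}\quad \chi_0\perp1,z,z^2\quad\text{and}\quad\chi_0^o=\ell^o . \tag{6}$$
Thus there is a perturbation of $f$ that preserves the mean and variance but acts on the signs exactly as a location shift does.

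## 3. Limits to conditional validity

### 3.1 Main result

Define the random distance
$$D:=\min_{\tau,\tau'}\Big|\frac{g-\tau-\tau'\sigma}{\sigma}\Big|_2,$$
where $\tau$ is restricted to be zero in Example 1. Let $\bar\pi$ denote the upper limit of the power $E\varphi_n$ under the alternative considered.

**Theorem 1.** *Consider Example 1 or 2 under Assumptions 1–2. Fix $(f,a,\sigma_1,\omega,\kappa,\theta)$ and an alternative (3). Parameters not mentioned below stay at these values, and the test may depend on them.*

*(a) If the test has conditional level $\alpha$ under the null for all coefficients $(\omega',\kappa')$ allowed by Assumption 1, then*
$$\bar\pi\le\Pi\big(J(f)^{1/2}\,|g/\sigma+\lambda|_2\big).$$

*(b) If $f$ is asymmetric and the test has conditional level $\alpha$ along all local null sequences, then*
$$\bar\pi\le\Pi\big(\|\ell^o\|\,D\big).$$

*(c) If $f$ is asymmetric and the test has conditional level $\alpha$ along all local null sequences for all $(\omega',\kappa')$, then*
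$$\bar\pi\le\Pi\big(J(f)^{1/2}D\big). \tag{7}$$

**Remark 3.1.** Part (a) involves no drifting nuisance parameters. The GARCH filter has a memory of order $n^{1/2}$, so a fixed change in $(\omega,\kappa)$ changes the filtered volatility by a relative amount of order $n^{-1/2}$. This change cannot be estimated consistently, but under asymmetry it moves the sign probabilities.

**Remark 3.2.** Part (b) applies even when all GARCH coefficients are known, and hence directly to DGP 2 and DGP 3 of BCGR. As $D$ does not involve $\lambda$, no test covered by (b) has local power against a pure risk premium. □

### 3.2 Examples revisited

**Example 1 (cont'd).** For $g\equiv c>0$ and $\lambda=0$,
$$D^2=c^2\Big\{\int_0^1\sigma^{-2}du-\Big(\int_0^1\sigma^{-1}du\Big)^2\Big\}.$$
At the Gaussian density, the squared non-centrality in (a) is the weighted least squares value $c^2\int\sigma^{-2}$. Under any asymmetry the term $c^2(\int\sigma^{-1})^2$ is lost, and it does not return as the asymmetry shrinks. Take the innovations of DGP 2, set $\omega\equiv\kappa\sigma_1^2$ and let $a\to0$, so that $\sigma$ becomes constant. The bound in (b) tends to $\alpha$, while the wild bootstrap power (4) tends to $\Pi(c/\sigma_1)$.

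**Example 2 (cont'd).** Here $D$ measures the distance from $g$ to the affine functions of $\sigma$. A conditionally valid test cannot use the part of a structural change that moves with the volatility. □

The factor $J(f)$ can remove what is left.

**Theorem 2.** *There are densities $f_j\in C_c^\infty$ satisfying Assumption 2, with zero third moment and $J(f_j)=0$, that converge to the standard normal in total variation, in every moment and in Fisher information. Let $f=f_j$ be known, and fix the other parameters as in Assumption 1.*

*(a) In Examples 1 and 2, a test with conditional level $\alpha$ for all $(\omega',\kappa')$ has $\bar\pi\le\alpha$ against every alternative (3).*

*(b) In Example 3, for each $c$ there are numbers $\epsilon_j\to0$ such that every test that is conditionally valid for all $(\omega',\kappa')$ has $\bar\pi\le\alpha+\epsilon_j$.*

**Remark 3.3.** At each $f_j$, Assumptions 1 and 2 of BCGR hold and there is no leverage. The wild bootstrap location test is unconditionally valid, with power (4). So their Assumption 3 cannot be weakened to the absence of leverage while keeping local power, whatever statistic and resampling scheme are used. □

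### 3.3 Approximate conditional validity

The discontinuity at symmetry arises because the conditional size distortion is required to vanish. The next result shows how much distortion must be accepted in return for power.

**Theorem 3.** *Consider Example 1 under Assumptions 1–2. Suppose that $E\varphi_n\to\alpha$ along all local null sequences, and that $E\varphi_n\to\pi(\lambda)$ under (3) with $g=0$, for every $\lambda$. Then $\pi$ is differentiable and, under the null,*
$$\liminf_{n\to\infty}\operatorname{Var}\big(E(\varphi_n|\mathcal G_n)\big)\ge\|\varrho\|^2\,\pi'(0)^2 .$$

For the wild bootstrap under DGP 2, formula (4) also holds along local null sequences, and it gives $\pi'(0)>0$. The spread of conditional sizes that BCGR observe for the location test therefore persists in the limit. The same lower bound applies to every competitor with correct unconditional size and the same power slope.

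## 4. A test that attains the bound

Fix a direction $g$ that is not a.e. zero in Example 1, and not a.e. constant in Example 2. Put $k:=\lfloor n^{3/4}\rfloor$, $N:=\lfloor n^{1/4}/\log n\rfloor$ and $m:=Nk$. The first $m$ observations form a pilot sample. These choices are made for ease of proof, not for small samples.

*Step 1 (pilot residuals).* Let $\hat\theta$ be zero in Example 1 and the pilot mean in Example 2, and set $\hat\varepsilon_t:=y_t-\hat\theta$. For $j\le N$, let $\check v_j$ be the mean of $\hat\varepsilon_t^2$ over the $\lfloor n^{1/2}\rfloor$ dates ending at $jk$. Put $\check z_t:=\hat\varepsilon_t/\check v_j^{1/2}$ for $(j-1)k<t\le jk$, and write $\check E$ for averages over these residuals. Define $\hat a\ge0$ by
$$\hat a^2:=\frac{n}{m\,|\check Ez^4-1|}\sum_{j<N}\Big(\frac{\check v_{j+1}}{\check v_j}-1\Big)^2 .$$

*Step 2 (score).* Take increasing sets $\mathcal D_n\subset C_c^\infty$ with at most $\log n$ elements. Each element is supported in $[-\log n,\log n]$ and is bounded, with its first two derivatives, by $\log n$. The union of the sets is uniformly dense in $C_c^\infty$, and its even elements are dense among the even functions.

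Let $\hat\ell$ and $\hat s$ minimize $\check E(\psi^2-2\psi')$ and $\check E(\psi^2-2z\psi')$ over $\psi\in\mathcal D_n$. From each, subtract the even element of $\mathcal D_n$ nearest to it in $\check E$-mean square, and call the results $\hat\ell_o$ and $\hat s_o$. Set
$$\hat b:=\frac{\check E(\hat\ell_o\hat s_o)}{\check E\hat s_o^2}\quad(0/0:=0),\qquad \hat\psi:=\frac{\hat\ell_o-\hat b\hat s_o}{1+|\hat b|}.$$

*Step 3 (filter).* With $\hat a_n:=\hat an^{-1/2}$ and $\hat\sigma_{m+1}^2:=\check v_N$, compute for $t>m$
$$\hat\sigma_{t+1}^2:=(1-\hat a_n)\hat\sigma_t^2+\hat a_n\hat\varepsilon_t^2,\qquad \hat z_t:=\hat\varepsilon_t/\hat\sigma_t .$$

*Step 4 (statistic).* Let $\hat w_t$, $t>m$, be the least squares residuals of $g(t/n)/\hat\sigma_t$ on a constant and, in Example 2, on $1/\hat\sigma_t$. For $\eta\ge0$ and an independent $U\sim N(0,1)$, reject when
$$Z_n:=\frac{\big(\sum_{t>m}\hat w_t^2\big)^{-1/2}\sum_{t>m}\hat w_t\hat\psi(\hat z_t)+\eta U}{(\check E\hat\psi^2+\eta^2)^{1/2}}>\Phi^{-1}(1-\alpha).$$
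The test does not reject if $Z_n$ is undefined.

**Theorem 4.** *Consider Example 1 or 2 under Assumptions 1–2. Suppose that either $\eta>0$, or $\eta=0$ and $\ell^o,s^o$ are linearly independent.*

*(a) The test is conditionally valid under the null and along all local null sequences.*

*(b) If $s^o\ne0$, its power against (3) converges to*
$$\Pi\Big(\frac{J(f)\,D}{\{J(f)+\eta^2(1+|b|)^2\}^{1/2}}\Big),\qquad b:=\frac{\langle\ell^o,s^o\rangle}{\|s^o\|^2}.$$

**Remark 4.1.** If $f$ is positive, $s^o=0$ forces $\ell$ to be odd, and hence $f$ to be symmetric. Letting $\eta\downarrow0$ therefore shows that (7) is sharp at every positive asymmetric density, even among tests that are conditionally valid throughout Assumptions 1–2. When $\ell^o$ and $s^o$ are linearly independent, the non-randomized test with $\eta=0$ attains (7). □

## 5. Conclusions

Under near-integrated GARCH volatility, the conditional validity of the wild bootstrap rests on symmetry of the innovations. Without symmetry, conditional validity remains attainable in the location and constancy problems, even with leverage induced by skewness. The available power is then bounded by (7), which can equal the level of the test.

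Two questions remain open. For the unit root problem we have given a counterexample but no envelope. Also, our test uses the form of the recursion (1), and a larger class of volatility processes may have a lower envelope.

## Appendix: Proofs

Write $v_t:=\sigma_t^2$. Moment bounds are understood for processes stopped when a conditional variance first leaves $[1/K,K]$, or when $|\mu_t|$ first exceeds $K$. These quantities are predictable, so stopping preserves martingale differences. For large $K$, the true variance and $\mu_t$ stay within these bounds with probability arbitrarily close to one.

### A.1 The limit experiment

Let $P_n$ be the null law at the given parameters. We regard $\sigma_t$, $\varepsilon_t$ and $z_t$ as functions of the data, computed with these parameters. Under $P_n$, the processes
$$W_n(u,\psi):=n^{-1/2}\sum_{t\le nu}\big(\psi(z_t)-E\psi\big),\qquad\psi\in L^2(f),$$
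converge jointly to Brownian motions $W(\cdot,\psi)$, linear in $\psi$, with variance rate $\operatorname{Var}\psi(z)$.

For weakly convergent martingales with bounded variances, stochastic integrals of jointly convergent predictable integrands converge as well, and so do solutions of Lipschitz equations (Kurtz and Protter, 1991, Theorems 2.2 and 5.4). This gives (2), with $\nu^{1/2}B=W(\cdot,z^2)$, and all limits of stochastic integrals below.

Let $\mathcal E$ be generated by the $W(\cdot,\psi^e)$. The path $\sigma$ is $\mathcal E$-measurable, and the $W(\cdot,\psi^o)$ are independent of $\mathcal E$.

Let $Q_n$ be the law with coefficients $(\omega',\kappa')$, density (5), and $\mu_t$ from one of the examples. A local shift of $\theta$ is the case $g\equiv\tau$, $\lambda=0$. Under (3), put $h:=g/\sigma+\lambda$. In Example 3, put $h:=-cM/\sigma$ with $M:=\int_0^\cdot\sigma\,dW(u,z)$. Finally, let
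$$r:=\frac1{2a}\Big(\frac{\omega'-\omega}{\sigma^2}-(\kappa'-\kappa)\Big),\qquad \gamma(u):=h(u)\ell+r(u)s+\chi, \tag{A.1}$$
$$L(\gamma):=\exp\Big(\int_0^1W(du,\gamma(u))-\frac12\int_0^1\|\gamma(u)\|^2du\Big),$$
where the first integral is defined by linearity.

**Lemma A.1.** *$Q_n$ is contiguous to $P_n$. Under $P_n$, $dQ_n/dP_n$ converges weakly to $L(\gamma)$, jointly with $W_n$ and the volatility path.*

**Proof.** Let $\tilde v_t=\tilde\sigma_t^2$ be the variance computed from the data with the parameters of $Q_n$. The difference $d_t:=\tilde v_t-v_t$ satisfies $d_1=0$ and
$$d_{t+1}=\Big(1-a_n-\frac{\kappa'}n\Big)d_t+\frac{(\omega'-\omega)(t/n)-(\kappa'-\kappa)v_t}{n}-\frac{2a\mu_t\varepsilon_t}{n}+\frac{a_n\mu_t^2}{n}.$$
Solve this linear recursion. By Burkholder's inequality, the terms in $\mu_t\varepsilon_t$ contribute $O(n^{-3/4})$ in $L^8$, and hence $O_p(n^{-5/8})$ uniformly in $t$. The terms in $\mu_t^2$ contribute $O(n^{-1})$. Thus $\max_t|d_t|=O_p(n^{-1/2})$ up to and including the stopping time, so the stopping can be removed.

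Since $\omega'-\omega$ is continuous and the variance path is asymptotically equicontinuous,
$$n^{1/2}d_t=a^{-1}\{(\omega'-\omega)(t/n)-(\kappa'-\kappa)v_t\}+o_p(1)\quad\text{uniformly in }t\ge n^{3/4}. \tag{A.2}$$
The bound $\max_t|d_t|=O_p(n^{-1/2})$ also holds under $Q_n$. The argument is the same, with $\varepsilon_t-n^{-1/2}\mu_t$ as the martingale difference.

Under $Q_n$, the density of $z_t$ given the past is $p(\cdot\,;n^{-1/2}\vartheta_t)$, where
$$p(z;c_1,c_2,c_3):=\frac1{1+c_2}\,[f(1+c_3\chi)]\Big(\frac{z-c_1}{1+c_2}\Big),\qquad \vartheta_t:=\Big(\frac{\mu_t}{\sigma_t},\,n^{1/2}\Big(\frac{\tilde\sigma_t}{\sigma_t}-1\Big),\,1\Big).$$
The $\vartheta_t$ are predictable, and $\max_t|\vartheta_t|$ is tight under both laws. By Assumption 2, the family $p$ is differentiable in quadratic mean at zero, with score $(\ell,s,\chi)$.

Put $\gamma_t:=\vartheta_{1t}\ell+\vartheta_{2t}s+\chi$ and $R_t:=\{p(z_t;n^{-1/2}\vartheta_t)/f(z_t)\}^{1/2}-1$, and write $E_{t-1}$ for expectation given the past. Uniformly over bounded $\vartheta_t$,
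$$E_{t-1}\big(R_t-\tfrac12n^{-1/2}\gamma_t(z_t)\big)^2=o(n^{-1}),\qquad E_{t-1}R_t=-\frac{\|\gamma_t\|^2}{8n}+o(n^{-1}).$$
It follows that $\max_t|R_t|=o_p(1)$ and $\sum R_t^2=(4n)^{-1}\sum\|\gamma_t\|^2+o_p(1)$. Expanding $2\sum\log(1+R_t)$ gives
$$\log\frac{dQ_n}{dP_n}=n^{-1/2}\sum\gamma_t(z_t)-\frac1{2n}\sum\|\gamma_t\|^2+o_p(1). \tag{A.3}$$
With (A.2), this yields the stated limit.

For contiguity, define $Q_n^K$ by setting $\vartheta_t$ to zero from the first time its norm exceeds $K$. Expansion (A.3) applies to $Q_n^K$. Its martingale term satisfies the Lindeberg condition and has conditional variances $O(n^{-1})$. Along subsequences, the likelihood ratio therefore converges to the stochastic exponential of a continuous martingale with bounded quadratic variation. This has mean one, so $Q_n^K$ is contiguous to $P_n$ by Le Cam's first lemma.

The total variation distance between $Q_n$ and $Q_n^K$ is at most $Q_n(\max_t|\vartheta_t|>K)$. Letting $K\to\infty$ completes the proof. ∎

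Given a test, any subsequence has a further subsequence along which $\varphi_n$ converges weakly under $P_n$ to some $\varphi\in[0,1]$, jointly with $W_n(\cdot,\psi)$ for a countable dense set of $\psi$. Since $\sigma$ and $L(\gamma)$ are functions of $W$, the convergence is joint with that in Lemma A.1. By Le Cam's third lemma, $E_{Q_n}\varphi_n\to E(\varphi L(\gamma))$ along this subsequence.

**Lemma A.2.** *If the test has conditional level $\alpha$ under a null sequence $Q_n$, then*
$$E\big(\varphi L(\gamma^o)\,\big|\,\mathcal E\big)\le\alpha\quad\text{a.s.}$$
*Equality holds if the test is conditionally valid under $Q_n$.*

**Proof.** Under $Q_n$ the conditioning field $\tilde{\mathcal G}_n$ is generated by the $\tilde\sigma_t$. It determines $|\tilde z_t|$ for $t<n$, where
$$\tilde z_t=(z_t-n^{-1/2}\vartheta_{1t})/(1+n^{-1/2}\vartheta_{2t}).$$
For even $e\in C_c^\infty$, Taylor's formula and Doob's inequality give, uniformly in $u$,
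$$n^{-1/2}\sum_{t\le nu}\big(e(z_t)-e(\tilde z_t)\big)=n^{-1}\sum_{t\le nu}\big(\vartheta_{1t}Ee'(z)+\vartheta_{2t}E(ze'(z))\big)+o_p(1).$$
By (A.2), we may replace $\vartheta_{1t}$ and $\vartheta_{2t}$ here by $h$ and $r$ evaluated at $(t/n,\tilde\sigma_t)$. So $W_n(\cdot,e)$ and the path of $\sigma_t$ are within $o_p(1)$ of $\tilde{\mathcal G}_n$-measurable processes. This holds under $P_n$, and by contiguity under $Q_n$.

Let $\Psi\ge0$ be a bounded Lipschitz function of finitely many of these processes. The level condition and the third lemma give $E\{(\varphi-\alpha)L(\gamma)\Psi\}\le0$. Such functions generate $\mathcal E$, so $E\{(\varphi-\alpha)L(\gamma)|\mathcal E\}\le0$.

Finally, $L(\gamma)=L(\gamma^e)L(\gamma^o)$. The first factor is positive and $\mathcal E$-measurable, and the second has conditional mean one. This proves the inequality. Under conditional validity each inequality is an equality. ∎

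### A.2 Proof of Theorem 1

Work along a subsequence on which the power tends to $\bar\pi$. The alternative has $\gamma_1=h\ell$. Let $\gamma_0$ correspond to a null sequence under which the test has conditional level $\alpha$.

Given $\mathcal E$, the variables $L(\gamma_0^o)$ and $L(\gamma_1^o)$ are the densities of two deterministic shifts of a Gaussian process. Lemma A.2 and the Neyman–Pearson lemma give, almost surely,
$$E\big(\varphi L(\gamma_1^o)|\mathcal E\big)\le\Phi\Big(\Phi^{-1}(\alpha)+\Big\{\int_0^1\|\gamma_1^o-\gamma_0^o\|^2du\Big\}^{1/2}\Big), \tag{A.4}$$
where
$$\gamma_1^o-\gamma_0^o=(h-\tau/\sigma)\ell^o-rs^o-\chi^o .$$
Inequality (A.4) holds simultaneously for countably many null sequences. We may therefore optimize over them separately for each path $\sigma$.

Let $\kappa'-\kappa$ range over the non-negative integers, and $\omega'-\omega$ over a countable dense set of non-negative continuous functions. For each positive continuous path $\sigma$, the resulting functions $r$ in (A.1) are dense in $L^2[0,1]$. To approximate a continuous $r_0$, take $\kappa'-\kappa\ge2a\sup|r_0|$ and $\omega'-\omega$ close to $\sigma^2(2ar_0+\kappa'-\kappa)$.

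Let $\tau$ be rational (zero in Example 1), and let $\chi$ range over a countable dense subset of the functions in (5). These functions are dense in $\{1,z,z^2\}^\perp$, because a dense subspace meets a closed subspace of finite codimension densely. If $f$ is asymmetric, (6) shows that $\chi^o$ can approximate $\tau'\ell^o$ for any real $\tau'$.

Let $b$ attain the minimum defining $J(f)$.

- For (a), take $\tau=0$, $\chi=0$ and $r\to bh$. The distance in (A.4) tends to $J(f)^{1/2}|h|_2$.
- For (b), take $r=0$ and $\chi^o\to\tau'\ell^o$. Minimizing over $\tau$ and $\tau'$ gives $\|\ell^o\|D$.
- For (c), take $\chi^o\to\tau'\ell^o$ and $r\to b(h-\tau/\sigma-\tau')$. Minimizing gives $J(f)^{1/2}D$.

In each case the resulting bound is a function $F(\sigma)$, so
$$\bar\pi\le E\{L(\gamma_1^e)F(\sigma)\}=E\{L(\gamma_1)F(\sigma)\}.$$
By the third lemma and $\max_t|d_t|\to_p0$, the law of $\sigma$ under the density $L(\gamma_1)$ is the limit law of the true volatility under the alternative. That law is (2), because (1) does not involve $\mu_t$. Hence $\bar\pi\le EF(\sigma)$. ∎

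### A.3 Proof of Theorem 2

*The densities.* For $0<\delta<1$ and $R\ge2$, let $H(z):=(1-z^2/R^2)^{-2}$ and
$$q(z):=\exp\Big(-\int_0^z(x+\delta)H(x)\,dx\Big)\quad\text{for }|z|<R,$$
with $q=0$ elsewhere. Then $q^{1/2}\in C_c^\infty$, and $q(z)<q(-z)$ for $0<z<R$. The numbers $M_i:=-\int z^iq\,dz$ therefore satisfy $0<M_3<R^2M_1$.

Choose $q_1,q_2\ge0$ with smooth square roots, supported in $(2R,3R)$ and $(-5R,-4R)$ respectively, and with $\int|z|q_i=1$. The numbers $c_i:=\int|z|^3q_i$ satisfy $R^2<c_1<c_2$. Put
$$p_2:=\frac{c_1M_1-M_3}{c_2-c_1}>0,\qquad p_1:=M_1+p_2 .$$
The density proportional to $q+p_1q_1+p_2q_2$ has zero first and third moments. On $(-R,R)$ its scores satisfy
$$s-\delta\ell=(z^2-\delta^2)H(z)-1,$$
which is even. On the rest of its support, $|z|$ determines $z$. Hence $s^o=\delta\ell^o$. Rescaling to unit variance only changes the non-zero constant in this identity, so $J=0$ and Assumption 2 holds.

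As $\delta\to0$ with $R$ fixed, $p_1,p_2\to0$ and $q\to\exp(-z^2H^{1/2}/2)$ on $(-R,R)$. As $R\to\infty$, this function increases to $e^{-z^2/2}$. In both limits, dominated convergence applies to the moments and to the Fisher information. For the latter, in the second limit, use $z^2H^2\exp(-z^2H^{1/2}/2)\le Ce^{-z^2/4}$. A diagonal choice gives the sequence $f_j$.

*Part (a)* follows from Theorem 1(a).

*Part (b).* Work along a subsequence on which the power tends to $\bar\pi$. By Lemma A.2, $E\{(\varphi-\alpha)L(rs^o)|\mathcal E\}=0$ for a countable set of $r$ that is almost surely dense in $L^2[0,1]$. The exponentials of a dense set of Wiener integrals span a dense subspace of the $L^2$ space of the Brownian motion. Therefore
$$E(\varphi|\mathcal H)=\alpha,$$
where $\mathcal H$ is generated by $\mathcal E$ and $W(\cdot,s^o)$. Since $\ell^o$ is a multiple of $s^o$, the process $W(\cdot,\ell)$ is $\mathcal H$-measurable.

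Let $L_j:=L(h\ell)$ with $h=-cM/\sigma$. Define $L_j'$ in the same way, with $M$ replaced by $\int_0^\cdot\sigma\,dW(u,\ell)$. Then $L_j'$ is $\mathcal H$-measurable, so
$$\bar\pi-\alpha=E\{(\varphi-\alpha)L_j\}\le\epsilon_j:=\inf_{K>0}E|L_j-L_j'\wedge K| .$$

The law of $(L_j,L_j')$ depends on $f_j$ only through the covariance matrix of $(z,z^2,\ell)$, and it does so continuously. This matrix converges to its Gaussian value, at which $\ell=z$. Hence $(L_j,L_j')$ converges weakly to a pair $(L_\infty,L_\infty)$.

By Lemma A.1, $EL_j=EL_\infty=1$, so the $L_j$ are uniformly integrable. Thus $\limsup_j\epsilon_j\le E(L_\infty-K)^+$ for every $K$, and $\epsilon_j\to0$. ∎

### A.4 Proof of Theorem 3

Work along a subsequence attaining the lower limit. By Lemma A.1,
$$\pi(\lambda)=E\big\{\varphi\exp\big(\lambda W(1,\ell)-\lambda^2\|\ell\|^2/2\big)\big\},$$
so $\pi$ is differentiable and $\pi'(0)=E\{\varphi W(1,\ell)\}$. The bound is trivial if $\varrho=0$, so assume otherwise.

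Differentiating the null rejection probability in the same way gives $E\{\varphi W(1,\chi)\}=0$ for all $\chi$ in (5). By density, this also holds for $\chi_0$ in (6). Consequently,
$$\|\varrho\|^2\pi'(0)=E\{\varphi W(1,\varrho)\}=\lim_n\operatorname{Cov}\Big(E(\varphi_n|\mathcal G_n),\ n^{-1/2}\sum_{t<n}\varrho(z_t)\Big).$$
The last step uses that the sum is $\mathcal G_n$-measurable and bounded in $L^2$. Its variance tends to $\|\varrho\|^2$, and the Cauchy–Schwarz inequality gives the result. ∎

### A.5 Proof of Theorem 4

Parts (i)–(iv) are under $P_n$. Put $\Delta:=\hat\theta-\theta=O_p(m^{-1/2})$.

*(i) Pilot estimates.* Burkholder's inequality gives two bounds in $L^4$. Apart from terms that are uniformly $O_p(|\Delta|)$, the error $\check v_j-v_{jk}$ is $O(n^{-1/4})$. The oscillation of $v_t$ over a block of length $k$ is $O(n^{-1/8})$. As $N\le n^{1/4}$,
$$\max_{t\le m}\frac{|\check z_t-z_t|}{1+|z_t|}=O_p(n^{-1/16}),\qquad \check Ez^4-1=\nu+O_p(n^{-1/16}). \tag{A.5}$$
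The same bounds and (1) give
$$\frac{\check v_{j+1}}{\check v_j}-1=a_n\sum_{t=jk}^{(j+1)k-1}(z_t^2-1)+A_j,\qquad \sum_jA_j^2=O_p(Nn^{-1/2}).$$
The leading terms are i.i.d., with variance $a^2\nu k/n$ and bounded kurtosis. Hence $\hat a-a=O_p(n^{-1/16})$.

*(ii) The score.* For $\psi,\psi_1\in\mathcal D_n$, the functions $\psi\psi_1$, $\psi'$ and $z\psi'$ are bounded and Lipschitz, with constants $O(\log^2n)$. By (A.5) and Chebyshev's inequality, their pilot averages converge to their expectations uniformly over $\mathcal D_n$.

Integration by parts gives $E\psi'=\langle\psi,\ell\rangle$ and $E(z\psi')=\langle\psi,s\rangle$. Up to constants and uniformly $o_p(1)$ terms, the first two criteria in Step 2 are thus $\|\psi-\ell\|^2$ and $\|\psi-s\|^2$. By density of the union of the $\mathcal D_n$, we obtain $\|\hat\ell-\ell\|+\|\hat s-s\|\to_p0$. The same argument for the even approximations gives $\|\hat\ell_o-\ell^o\|+\|\hat s_o-s^o\|\to_p0$.

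Let $\bar\psi:=(\ell^o-\hat bs^o)/(1+|\hat b|)$. Its coefficients are bounded by one, and $\check E(\hat\psi\hat s_o)=0$ by construction. Therefore
$$\|\hat\psi-\bar\psi\|\to_p0,\qquad \check E\hat\psi^2-\|\bar\psi\|^2\to_p0,\qquad\langle\hat\psi,s\rangle\to_p0. \tag{A.6}$$

*(iii) The filter.* Condition on a pilot sample for which the rates in (i) hold with fixed constants. Now let $d_t:=\hat\sigma_t^2-v_t$, so that $d_{m+1}=O(n^{-1/4})$ and
$$d_{t+1}=(1-\hat a_n)d_t+\xi_t+\zeta_t, \tag{A.7}$$
$$\xi_t:=(\hat a_n-a_n)v_t(z_t^2-1)-2\hat a_n\Delta\,\varepsilon_t,\qquad \zeta_t:=\hat a_n\Delta^2-\frac{\omega(t/n)-\kappa v_t}{n}.$$
The $\xi_t$ are martingale differences of order $n^{-9/16}$ in $L^4$, and $\zeta_t=O(n^{-1})$. Apart from the geometrically decaying initial value, $d_t$ is therefore $O(n^{-5/16})$ in $L^4$. Hence
$$\max_t|d_t|=O_p(n^{-1/16}),\qquad\sum_td_t^2=O_p(n^{3/8}). \tag{A.8}$$

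Let $X_t=G(t/n)F(v_t)$, with $G$ of bounded variation and $F$ smooth on $(0,\infty)$. We claim that
$$\sum_tX_td_t=O_p(n^{1/2}). \tag{A.9}$$
By (A.7) and summation by parts, $\hat a_n\sum X_td_t$ equals, up to $o_p(1)$ boundary terms,
$$\sum X_t(\xi_t+\zeta_t)+\sum d_t(X_{t+1}-X_t)+\sum(d_{t+1}-d_t)(X_{t+1}-X_t).$$
The first sum is $O_p(1)$. By (1) and Taylor's formula, $X_{t+1}-X_t$ is a martingale difference with conditional variance $O(n^{-1})$, plus a remainder whose absolute sum is $O_p(1)$. So the second sum is $O_p(1)$. Both factors in the third have sums of squares that are $O_p(1)$. This proves (A.9).

*(iv) Linearization.* Put $\delta_t:=\sigma_t/\hat\sigma_t-1=-d_t/(2v_t)+O(d_t^2)$. Then $\hat z_t=z_t+\delta_tz_t-\Delta/\hat\sigma_t$, and Taylor's formula gives
$$E_{t-1}\hat\psi(\hat z_t)=\langle\hat\psi,1\rangle-\langle\hat\psi,\ell\rangle\frac{\Delta}{\hat\sigma_t}+\langle\hat\psi,s\rangle\delta_t+O\big((d_t^2+\Delta^2)\log n\big). \tag{A.10}$$

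The path $\sigma$ has unbounded variation almost surely. By the restriction on $g$, the limits of the variables in the regression of Step 4 are then linearly independent, and $D>0$. So $\hat w_t$ is a linear combination, with $O_p(1)$ coefficients, of the predictable sequences $g(t/n)/\hat\sigma_t$, $1$ and $1/\hat\sigma_t$.

Multiply (A.10) by $n^{-1/2}\hat w_t$ and sum over $t>m$. The first two terms vanish exactly, by orthogonality of least squares residuals and because $\Delta=0$ in Example 1. The third is $o_p(1)$ by (A.6), (A.8) and (A.9), applied to each predictable sequence. The remainder is $o_p(1)$ by (A.8).

The martingale differences $\hat\psi(\hat z_t)-E_{t-1}\hat\psi(\hat z_t)-\bar\psi(z_t)$ have conditional variances that are uniformly $o_p(1)$. Their normalized sums against each predictable sequence are therefore $o_p(1)$. By (A.8), replacing $\hat\sigma_t$ with $\sigma_t$ in these sequences and in the regression coefficients is also negligible.

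Let $w_t$ be the residuals of Step 4 computed with $\sigma_t$. We have shown that
$$Z_n=\frac{(\sum w_t^2)^{-1/2}\sum w_t\bar\psi(z_t)+\eta U}{(\|\bar\psi\|^2+\eta^2)^{1/2}}+o_p(1). \tag{A.11}$$
The denominator is bounded away from zero under either hypothesis of the theorem.

*(v) Conditional validity.* In Example 2 the statistic is invariant to $\theta$, so only the densities (5) need attention; $\chi=0$ gives the fixed null. By contiguity, (A.11) continues to hold.

Condition on the pilot innovations and on all $|z_t|$. This field contains $\mathcal G_n$ and determines $w_t$ and $\bar\psi$. The summands in (A.11) are conditionally independent, and $\bar\psi(z_t)$ has conditional first and second moments
$$n^{-1/2}(\bar\psi\chi)^e(z_t)\{1+O(n^{-1/2})\}\qquad\text{and}\qquad(\bar\psi^2)^e(z_t)\{1+O(n^{-1/2})\}.$$

With high probability, the weights are bounded and uniformly close to a step function on a fixed fine partition. The law of large numbers on each cell gives
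$$n^{-1}\sum w_t^i\{F(z_t)-E_fF\}\to_p0,\qquad i=1,2,\quad F\in L^1(f).$$
This applies to both moments above, because $\bar\psi$ is a bounded combination of two fixed functions.

The conditional mean of $n^{-1/2}\sum w_t\bar\psi(z_t)$ is thus $\langle\bar\psi,\chi\rangle n^{-1}\sum w_t+o_p(1)$, which is $o_p(1)$ since $\sum w_t=0$. Its conditional variance is $\|\bar\psi\|^2n^{-1}\sum w_t^2+o_p(1)$. The conditional Lindeberg condition holds in probability, because $\max_t|w_t|=O_p(1)$ and $\ell^o,s^o\in L^2(f)$.

By Markov's inequality, the remainder in (A.11) is also conditionally negligible. The conditional cdf of $Z_n$ therefore converges in probability to $\Phi$. Taking expectations given $\mathcal G_n$ proves (a).

*(vi) Power.* If $s^o\ne0$, then $\hat b\to_pb$. Put $\psi:=(\ell^o-bs^o)/(1+|b|)$, and let $w$ be the residual function in the definition of $D$. Under $P_n$, jointly with the likelihood ratio, $Z_n$ converges weakly to
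$$\frac{D^{-1}\int_0^1w\,dW(u,\psi)+\eta U}{(\|\psi\|^2+\eta^2)^{1/2}}.$$
Under the density $L(h\ell)$ and given $\mathcal E$, this variable is normal with unit variance. Since $\int wh\,du=D^2$, its mean is
$$\frac{D\langle\psi,\ell\rangle}{(\|\psi\|^2+\eta^2)^{1/2}}=\frac{J(f)\,D}{\{J(f)+\eta^2(1+|b|)^2\}^{1/2}}.$$
As in the proof of Theorem 1, the change of measure leaves the law of $\sigma$ unchanged. Le Cam's third lemma gives (b). ∎
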